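\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\Bret}{B^{\mathrm{ret}}}
\newcommand{\Bstd}{B^{\mathrm{std}}}
\newcommand{\Bcom}{B^{\mathrm{com}}}

\begin{document}

\title{\textsc{Limits to Conditional Dominance when Unaware Players Keep Their Beliefs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schipper (2026) characterizes strong and prudent rationalizability in dynamic games with unawareness by iterated conditional dominance. His players may hold unrelated beliefs at different awareness levels. We ask whether the characterizations can be adapted to players whose beliefs all come from one conditional probability system. With the usual conditioning events, deciding whether an outcome is rationalizable becomes NP-hard for two players, two trees, and ten information sets, and $\exists\mathbb{R}$-hard if the number of information sets is unbounded. This holds with the generalized normal form as part of the input. We also prove an unconditional bound. On some game forms, every finite combination of dominance tests on matrices affine in the payoffs needs matrices exponential in the number of the opponent's strategies, even to decide the first round on a dense set of payoffs. If players instead condition on all events, strong rationalizability has a polynomial-time dominance characterization, which adds payoffs across normal forms.

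\bigskip
\noindent\textbf{JEL-Classifications:} C72, D83.
\end{abstract}

\section{Introduction}

In a dynamic game with unawareness, players may overlook feasible moves and discover them as they play (Halpern and R\^ego, 2014, Heifetz, Meier, and Schipper, 2013). Two leading solution concepts are strong and prudent rationalizability (Heifetz, Meier, and Schipper, 2013, 2021). Extending Pearce (1984) and Shimoji and Watson (1998), Schipper (2026, Theorems 1 and 2) characterizes them by iterated conditional strict and weak dominance. He associates a normal form with each tree, tests for dominance inside each normal form, and passes deletions upward. Both concepts can therefore be computed in time polynomial in the size of the game and its generalized normal form.

These results tie a player's beliefs together only within a tree. She may reverse her opinion of her opponents merely because she has noticed a new action of her own. Epistemic game theory usually gives a player a single conditional probability system, or CPS (R\'enyi, 1955, Battigalli and Siniscalchi, 2002). Decision theory likewise asks that beliefs survive the growth of awareness (Karni and Vier\o, 2013), and Francetich and Schipper (2025) impose such a restriction on rationalizability in a screening problem. Without unawareness, the choice among belief systems is immaterial. Battigalli, Catonini, and Manili (2023) show that conditioning along paths of play, a standard CPS, and a complete CPS in the sense of Myerson (1986) yield the same rationalizable behavior. With unawareness, Schipper (2026, Lemma 2) shows that conditioning within trees has no effect on strong rationalizability. One might therefore expect his characterizations to extend to a CPS, perhaps after amending the notion of dominance.

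We show that for a standard CPS no amendment of polynomial size exists. Deciding whether an outcome is strongly or prudently rationalizable is NP-hard with two players, two trees, and ten information sets, even when the generalized normal form is written out. With more information sets it is as hard as solving polynomial equations over the reals (Theorem~\ref{hard}). Our second bound needs no complexity assumption. We allow any finite combination of strict or weak dominance tests, applied to any matrices whose entries are affine in the payoffs. In a game form with $O(n^2)$ strategies per player, one of the matrices must have at least $2^n$ rows and $2^n$ columns (Theorem~\ref{order}). For the first round, this remains true if the tests need only work for generic payoffs.

The reason is that a standard CPS can force two beliefs to agree conditional on each of several events while leaving the weights of these events free. This restriction is bilinear. It matters under unawareness because a player does not foresee her later options, so that her earlier and later choices place separate demands on her beliefs. We let one belief store a list of numbers and the other multiply them.

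A complete CPS also ties the weights together, and the difficulty disappears. Strong rationalizability is then characterized in polynomial time by a notion of dominance that adds payoffs from different normal forms (Theorem~\ref{pool}). So the three notions of belief that are equivalent in standard games all differ under unawareness, and it is the middle one that has no small dominance characterization.

The lower bounds do not contradict Schipper's Theorems 1 and 2, which concern the weakest notion. Our constructions use an indifferent player and information sets with a single action. We indicate where these can be avoided. We borrow the encoding of binary variables by a single square from Matsui (1996), which follows work of Pardalos and Vavasis (1991). The successive linear programs behind Theorem~\ref{pool} are familiar from consistency checks for conditional previsions (Walley, Pelessoni, and Vicig, 2004).

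Section~\ref{example} gives an example and Section~\ref{model} the definitions. Sections~\ref{complexity} and~\ref{criteria} contain the lower bounds, and Section~\ref{complete} treats complete systems. Proofs are in the appendix.

\section{Introductory Example}\label{example}

Ann picks a state, $1$ or $2$, and receives zero whatever happens. Bob does not see the state. He may take a bet $a$, which ends the game and pays $2$ in state $1$ and $-1$ in state $2$. If he passes, he discovers a second bet $c$ with the payoffs interchanged. Passing twice pays zero.

The tree $T$ contains both bets, and the tree $T'$ lacks $c$. Ann's information set and Bob's first information set lie in $T'$. Bob's second information set lies in $T$. At its copy in $T'$ he can only pass. His payoffs in the two normal forms are
\[
\begin{array}{l|rr}
T' & 1 & 2\\ \hline
a & 2 & -1\\
\text{pass} & 0 & 0
\end{array}
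\qquad\qquad
\begin{array}{l|rr}
T & 1 & 2\\ \hline
(a,c),\ (a,\text{pass}) & 2 & -1\\
(\text{pass},c) & -1 & 2\\
(\text{pass},\text{pass}) & 0 & 0
\end{array}
\]
Conditional dominance compares the two rows for $T'$, and separately the last two rows for $T$. It deletes nothing. Indeed, passing twice is strongly and prudently rationalizable, since Bob may assign probability $1/4$ to state $1$ at first and $3/4$ afterwards.\footnote{The example also shows that Theorem 3 of Schipper (2026), which equates prudent rationalizability with his version of iterated admissibility, fails as stated. That procedure deletes a strategy that is weakly dominated in the whole normal form of a tree containing an information set of the player. In the normal form for $T$, passing twice is strictly dominated by an equal mixture of the two bets. We make no use of that theorem.}

Yet Bob learns nothing about Ann between his moves. If he keeps his belief, the probability of state $1$ must be at most $1/3$ and at least $2/3$, so he cannot pass twice. Here a simple dominance argument detects this, since $a+c$ is positive in both states. Our question is whether some argument of this kind works in every game.

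\section{Dynamic Games with Unawareness}\label{model}

We use the finite games of Schipper (2026). There is a family of subtrees of a game tree $\bar T$, including $\bar T$ itself. Their terminal nodes are copies of terminal nodes of $\bar T$ and carry the same payoffs. At each node $n$ of each tree, an active player $i$ has an information set $\pi_i(n)$, which may lie in a smaller tree (see Appendix~\ref{properties}). Let $H_i$ be the set of her information sets and $T_h$ the tree containing $h$. A \emph{game form} is a game without its payoffs.

A strategy $s_i\in S_i$ picks an action at every $h\in H_i$. At node $n$ the player takes the action picked at $\pi_i(n)$. A profile $s$ thus determines a path and a payoff $u_i^T(s)$ in every tree $T$. Its \emph{outcome} is the terminal node reached in $\bar T$.

Write $T\hookrightarrow T'$ if one can get from $T$ to $T'$ by repeatedly passing from a tree to the tree of an information set at one of its nodes. The $T$-partial game consists of $T$ and all such $T'$. Restricting strategies to it gives the sets $S_i^T$. The \emph{generalized normal form} lists the sets $S_i^T$ and the payoff tables $u_i^T$.

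A strategy $s_i$ \emph{allows} $h\in H_i$ if, for some $s_{-i}$, the path of $(s_i,s_{-i})$ in $T_h$ meets $h$. The \emph{conditioning event} $E(h)\subseteq S_{-i}$ consists of those $s_{-i}$ for which this happens with some $s_i$. We assume that it is nonempty. Membership in $E(h)$ depends only on the $T_h$-partial profile.

A \emph{belief system} $b$ assigns to each $h\in H_i$ a belief $b(h)\in\Delta(S_{-i}^{T_h})$ concentrated on the restrictions of profiles in $E(h)$. If $h$ precedes $h'$ in the same tree, then $b(h')$ is obtained from $b(h)$ by conditioning whenever possible. Let $B_i$ be the set of belief systems. An \emph{$h$-replacement} of $s_i$ differs from $s_i$ only at $h$ and its successors in $T_h$. The strategy $s_i$ is \emph{rational} for $b$ if, at every $h$ that it allows, no $h$-replacement has a higher expected payoff in $T_h$ under $b(h)$.

\subsection{Beliefs across Trees}

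A CPS on a family of nonempty subsets of $S_{-i}$ assigns to each member $E$ a probability $\mu(\cdot\mid E)\in\Delta(E)$, such that for all members $E'\subseteq E$,
\[
\mu(s_{-i}\mid E)=\mu(s_{-i}\mid E')\,\mu(E'\mid E)\qquad\text{for all }s_{-i}\in E'.
\]
If the family contains every $E(h)$, the CPS \emph{induces} the belief system in which $b(h)$ is the marginal of $\mu(\cdot\mid E(h))$ on $S_{-i}^{T_h}$.

\begin{defin}[Retentive, standard, and complete beliefs]
A belief system $b\in B_i$ is
\begin{itemize}
\item \emph{retentive} if $b(h')$ is the marginal of $b(h)$ whenever $T_h\hookrightarrow T_{h'}$, the set $h'$ consists of the copies in $T_{h'}$ of the nodes of $h$, and $E(h')=E(h)$;
\item \emph{standard} if it is induced by a CPS on $\{S_{-i}\}\cup\{E(h):h\in H_i\}$;
\item \emph{complete} if it is induced by a CPS on all nonempty subsets of $S_{-i}$.
\end{itemize}
\end{defin}

The corresponding sets satisfy $\Bcom_i\subseteq\Bstd_i\subseteq\Bret_i\subseteq B_i$. Retentiveness asks only that more awareness with exactly the same information leave old beliefs intact.

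\begin{defin}[Rationalizability with restricted beliefs]
Let $C_i\subseteq B_i$ and $R_i^0=\bar R_i^0=S_i$ for every player $i$. For $k\geq1$:
\begin{itemize}
\item $R_i^k$ consists of the strategies that are rational for some $b\in C_i$ with the following property. For all $\ell<k$ and $h\in H_i$ with $R^\ell_{-i}\cap E(h)\neq\emptyset$, the belief $b(h)$ is concentrated on the restrictions of profiles in this set.
\item $\bar R_i^k$ consists of the strategies in $\bar R_i^{k-1}$ that are rational for some $b\in C_i$ with the following property. For all $h\in H_i$ with $\bar R^{k-1}_{-i}\cap E(h)\neq\emptyset$, the support of $b(h)$ consists exactly of the restrictions of profiles in this set.
\end{itemize}
Strategies in $\bigcap_kR_i^k$ are \emph{strongly $C$-rationalizable}, and those in $\bigcap_k\bar R_i^k$ are \emph{prudently $C$-rationalizable}. The same terms apply to the outcomes of profiles of such strategies.
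\end{defin}

For $C_i=B_i$ these are the concepts that Schipper characterizes.

The sets $R_i^k$ decrease with $k$, which permits a convenient reformulation. Given $k$ and $h$, take the largest $\ell<k$ with $R_{-i}^\ell\cap E(h)\neq\emptyset$. Let $D^k(h)$ be the set of profiles in $E(h)$ that agree with a member of $R_{-i}^\ell$ in the $T_h$-partial game. For beliefs induced by a CPS $\mu$, the property required for $R_i^k$ is
\begin{equation}\label{sb}
\mu(D^k(h)\mid E(h))=1\qquad\text{for all }h\in H_i.
\end{equation}

\section{Standard Beliefs and Computational Hardness}\label{complexity}

Let $\Omega$ be a finite set consisting of a state $\star$ and disjoint nonempty \emph{blocks} $F_j$. A \emph{bet} is a vector in $\mathbb{R}^\Omega$. Two nonempty finite lists of bets, $P$ and $Q$, define the following \emph{betting game}.
\begin{enumerate}
\item Ann picks $\omega\in\Omega$. If $\omega=\star$, she moves again and chooses \emph{in} or \emph{out}. Out ends the game.
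\item Bob, who knows only that the game has not ended, takes a bet from $P$ or passes.
\item If he has passed, he takes a bet from $Q$ or passes again.
\item If he has passed twice and $\omega\in F_j$, he learns $j$ at an information set with a single action, and the game ends. If he has passed twice and $\omega=\star$, it ends at once.
\end{enumerate}
Taking a bet $a$ ends the game and pays Bob $a(\omega)$. All other payoffs are zero. The full tree is $T$, and $T'$ lacks the bets in $Q$. At each player's first move the information set lies in $T'$. At later moves it lies in the tree of the node. Let $s^*$ be Bob's strategy of passing twice.

Call $p,q\in\Delta(\Omega)$ \emph{linked} if for each block there is $\nu_j\in\Delta(F_j)$ with
\[
p(\omega)=p(F_j)\nu_j(\omega)\quad\text{and}\quad q(\omega)=q(F_j)\nu_j(\omega)\qquad\text{for all }\omega\in F_j.
\]
A \emph{witness} is a linked pair with $a\cdot p\leq0$ for all $a\in P$ and $a\cdot q\leq0$ for all $a\in Q$. We show in Lemma~\ref{game} that $s^*$ is rational for standard beliefs, or for retentive ones, exactly when there is a witness. We now choose the bets so that witnesses solve equations.

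A \emph{positive system} in unknowns $x_0,\dots,x_m$ consists of finitely many homogeneous linear inequalities and finitely many \emph{product equations} $x_jx_v=x_w$ with $j,v\geq1$. We require every nonzero $x\geq0$ that satisfies the inequalities to be strictly positive. Bounds $\underline c\,x_0\leq x_v\leq\overline c\,x_0$ for all $v\geq1$, with $\underline c>0$, ensure this. A \emph{solution} is a vector $x\geq0$ with $x_0=1$ that satisfies all conditions.

Let $J$ be the set of indices $j$ that occur as the first factor of a product equation. Take the blocks
\[
F_0=\{(0,0),\dots,(0,m)\},\qquad
F_j=\{(j,0)\}\cup\{(j,v):x_jx_v=x_w\text{ is an equation for some }w\}
\]
for $j\in J$. Impose the following conditions:
\begin{itemize}
\item[(P1)] The vector $(p(0,0),\dots,p(0,m))$ satisfies the linear inequalities of the system.
\item[(P2)] $p(\star)=p(0,0)$, and $p(j,v)=p(0,v)$ for $j\in J$ and $(j,v)\in F_j$.
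\item[(Q1)] $q(\star)=q(0,0)$, and $q(j,0)=q(0,j)$ for $j\in J$.
\item[(Q2)] $q(j,v)=q(0,w)$ for each equation $x_jx_v=x_w$.
\end{itemize}
Write each equality as two inequalities, and each inequality as $a\cdot p\leq0$ or $a\cdot q\leq0$. The coefficient vectors form the lists $P$ and $Q$. By Lemma~\ref{algebra}, the witnesses are exactly the pairs
\begin{equation}\label{pq}
p(\star)=\kappa,\quad p(j,v)=\kappa x_v,\qquad q(\star)=\lambda,\quad q(j,v)=\lambda x_jx_v,
\end{equation}
where $x$ is a solution and $\kappa,\lambda>0$ are normalizing constants.

For instance, take the system $x_1x_1=x_2$, $x_2=2x_0$, $x_0\leq x_1\leq2x_0$. The game has integer payoffs, and $s^*$ is rational for a standard belief system. But every such belief system has the likelihood ratio $p(0,1)/p(0,0)=\sqrt2$. No complete belief system justifies $s^*$, since it would make $p$ and $q$ proportional on $F_0\cup F_1$ and so force $x_1=1$.

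Recall that $\exists\mathbb{R}$, which contains NP, is the class of problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients.

\begin{theo}\label{hard}
For every game, let sets $C_i$ with $\Bstd_i\subseteq C_i\subseteq\Bret_i$ be specified. Given a game, its generalized normal form, and a terminal node, consider deciding whether this node is a strongly $C$-rationalizable outcome. For games with two players, two trees, and payoffs in $\{-1,0,1\}$, this problem is
\begin{enumerate}
\item[(i)] NP-hard, even with ten information sets in total;
\item[(ii)] $\exists\mathbb{R}$-hard, if the number of information sets is unrestricted.
\end{enumerate}
Both statements also hold for prudent $C$-rationalizability, and for the first round of either procedure.
\end{theo}

Part (i) does not depend on information sets with a single action. At each of them, and at the corresponding nodes of the other tree, we may add an action that ends the game and pays Bob $-1$. This leaves the conditions for $s^*$ unchanged and, with two blocks, enlarges the normal form by a bounded factor. With many blocks, as in part (ii) and Theorem~\ref{order}, we rely on single actions to keep the unreduced normal form small.

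In a betting game, Ann's move at $\star$ makes the conditioning event of Bob's second information set differ from that of its copy. This is what allows him to reweight the blocks. One might respond by demanding that beliefs be preserved between \emph{every} information set and its copy. For strong rationalizability, this does not help.

\begin{prop}\label{same}
Consider games with three players and two trees in which every information set of the larger tree has the same conditioning event as its copy. With the generalized normal form as part of the input, deciding whether an outcome is strongly $\Bstd$-rationalizable is $\exists\mathbb{R}$-hard. It is NP-hard with a bounded number of information sets.
\end{prop}

\section{Standard Beliefs and Dominance Criteria}\label{criteria}

To rule out amended notions of dominance, we need a definition broad enough to include them. Fix a game form, and let $u$ be the vector of all players' payoffs at its terminal nodes.

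\begin{defin}[Dominance criterion]
A \emph{dominance test} is given by a matrix $M(u)$ whose entries are real affine functions of $u$. A strict test asks whether some mixture of the rows is positive in every column. A weak test asks whether some mixture is nonnegative in every column and positive in at least one. The \emph{order} of the test is the smaller of the numbers of rows and columns. A \emph{dominance criterion} is a Boolean function of finitely many tests. Its order is the largest order of these tests.
\end{defin}

There is no bound on the number of tests. They may combine payoffs from different trees and be tailored to the game form. Iterated procedures are covered, because their result is determined by the answers to all tests they might perform. In particular, survival under Schipper's procedures is a dominance criterion. With two players, its order is at most the number of strategies of either player.

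\begin{theo}\label{order}
For every $n\geq1$ there is a game form with two players and two trees, in which Ann has $12(n+1)$ strategies and Bob has $(6n+7)(4n+3)$, and a strategy $s^*$ of Bob with the following property. Let $\Bstd_i\subseteq C_i\subseteq\Bret_i$. If a dominance criterion correctly decides, on a dense set of payoff vectors, whether $s^*$ survives the first round of strong (resp., prudent) $C$-rationalizability, then its order is at least $2^n$.

If Ann's payoffs are fixed at zero and the criterion is correct on a dense set of Bob's payoffs, the bound holds for every round and for the limit.
\end{theo}

The proof uses the standard device of bounding the size of a description by the degree of the boundary it describes. The answer to a test of order $d$ can change only where a polynomial of degree at most $d$ vanishes. By repeated squaring, we make the rationality of $s^*$ change along the curve $\beta=\alpha^{2^n}$.

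For strong rationalizability with standard beliefs, the bound is tight up to the polynomial in the exponent.

\begin{prop}\label{upper}
Let $N$ bound the numbers of players, nodes, and strategy profiles of a game form. For every strategy and every round, survival under strong $\Bstd$-rationalizability is decided for all payoffs by a dominance criterion of order $2^{O(N^4)}$.
\end{prop}

\section{Complete Beliefs and Pooled Dominance}\label{complete}

For complete beliefs, the argument of Section~\ref{example} does generalize. Let $C_i=\Bcom_i$. If $s_i$ allows $h$ and $s_i'$ is an $h$-replacement, the associated \emph{gain vector at $h$} is the function on $S_{-i}$ that equals
\[
u_i^{T_h}(s_i',s_{-i})-u_i^{T_h}(s_i,s_{-i})
\]
on $E(h)$ and zero elsewhere. For $K\subseteq H_i$, let
\[
Y^k(K)=\bigcup_{h\in K}E(h)\ \setminus\ \bigcup_{h\in K}\bigl(E(h)\setminus D^k(h)\bigr).
\]
These profiles allow some information set in $K$ and are not ruled out by (\ref{sb}) at any information set in $K$ that they allow.

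\begin{defin}[Pooled dominance]
A strategy $s_i$ is \emph{dominated by pooling} in round $k$ if, for some nonempty $K\subseteq H_i$, a nonnegative combination of its gain vectors at information sets in $K$ is positive throughout $Y^k(K)$.
\end{defin}

\noindent\textbf{Example (Continued)} Pooling may have to involve every tree. Let there be $m$ states and $m$ stages. At stage $t$, Bob can pass or take a bet that pays $m$ in state $t$ and $-1$ otherwise. The $t$-th tree contains the first $t$ bets. At stage $t$ of tree $t'$, Bob's information set lies in tree $\min\{t,t'\}$. Ann's lies in the first tree. The bets sum to $1$ in every state, so always passing is dominated by pooling in round one. But if $K$ contains no information set of tree $t$, then all gain vectors at $K$ are nonpositive in state $t$. \hfill$\Box$

\begin{theo}\label{pool}
In every finite dynamic game with unawareness and for every $k\geq1$, a strategy survives round $k$ of strong $\Bcom$-rationalizability if and only if it is not dominated by pooling in round $k$. For rational payoffs, all rounds can be computed in time polynomial in the size of the game and its generalized normal form.
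\end{theo}

\appendix

\section{Properties of Information Sets}\label{properties}

Schipper (2026, Appendix A) imposes seven properties.
\begin{itemize}
\item[I0] Each $\pi_i(n)$ lies in one tree.
\item[I1] If this is the tree of $n$, then $n\in\pi_i(n)$.
\item[I2] If $n'\in\pi_i(n)$, then $\pi_i(n')=\pi_i(n)$.
\item[I3] If $n'\in\pi_i(n)\subseteq T$, then $i$'s information sets at nodes following $n'$ in $T$ lie in $T$.
\item[I4] Actions of $i$ at a node of $\pi_i(n)$ are available at $n$.
\item[I5] Nodes of one tree with the same action set for $i$ have the same information set.
\item[I6] If $i$ takes action $a$ with information set $h$ on the path to her node $n$, then she does so on the path to every node of $\pi_i(n)$.
\end{itemize}

All games constructed in this paper follow one pattern. We start from an ordinary game with perfect recall. Call its information sets \emph{cells}, and give actions at different cells different names. We form a chain of trees by deleting actions, leaving at least one at each decision node. Each cell $c$ is assigned a tree $\tau(c)$ containing its nodes, with $\tau$ weakly increasing along each player's successive moves. At a node of $c$ in tree $T$, the information set is the copy of $c$ in $\min\{T,\tau(c)\}$.

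Properties I0--I2, I4, and I5 are immediate, and I3 follows from the monotonicity of $\tau$. For I6, let $c'$ be an earlier cell of the same player on the path to a node of $c$ in $T$. By perfect recall, every node of $c$ is preceded by a node of $c'$ and the same action. In the tree $\min\{T,\tau(c)\}$, the information set at that node is the copy of $c'$ in $\min\{T,\tau(c),\tau(c')\}=\min\{T,\tau(c')\}$, as required. Moreover, each $\pi_i(n)$ contains a copy of $n$, so the stronger nondelusion condition of Foo and Schipper (2026) also holds.

\section{Proofs}

\subsection*{Proof of Theorem~\ref{hard}}

The first lemma allows arbitrary payoffs in the game form of a betting game. A bet then denotes the difference, state by state, between Bob's payoff from taking it and his payoff from passing twice.

\begin{lem}\label{game}
Let $\Bstd_i\subseteq C_i\subseteq\Bret_i$.
\begin{enumerate}
\item[(a)] If $s^*$ survives the first round of strong or prudent $C$-rationalizability, there is a witness.
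\item[(b)] If there is a witness, $s^*$ survives the first round of strong $C$-rationalizability. If there is a strictly positive witness, it also survives the first round of prudent $C$-rationalizability.
\item[(c)] If Ann's payoffs are zero, both procedures keep all her strategies and delete nothing after the first round.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} A strategy of Ann is a triple $(\omega,e',e)$, where $e'$ and $e$ are her choices after $\star$ in $T'$ and $T$. Bob has his first information set $h_1$ in $T'$, his second $h_2$ in $T$ with copy $h_2'$, and for each block a last information set $f_j$ in $T$ with copy $f_j'$. Their conditioning events are
\begin{align*}
E(h_1)=E(h_2')&=\{\omega\neq\star\text{ or }e'=\text{in}\},\\
E(h_2)&=\{\omega\neq\star\text{ or }e=\text{in}\},\\
E(f_j)=E(f_j')&=\{\omega\in F_j\}.
\end{align*}
Bob has a choice only at $h_1$ and $h_2$. Let $p$ and $q$ be the marginals on $\Omega$ of $b(h_1)$ and $b(h_2)$. Since $Q$ is absent from $T'$, the strategy $s^*$ is rational for $b$ if and only if $a\cdot p\leq0$ for $a\in P$ and $a\cdot q\leq0$ for $a\in Q$.

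(a) If $b$ is retentive, then $b(f_j)$ and $b(f_j')$ have the same marginal $\nu_j$ on $F_j$. Conditioning from $h_1$ to $f_j'$ in $T'$, and from $h_2$ to $f_j$ in $T$, shows that $p$ and $q$ are linked.

(b) Take a witness. Assign $p$, $q$, and $\nu_j$ to the events $E(h_1)$, $E(h_2)$, and $E(f_j)$, respectively. In each case, spread the probability of $\omega$ evenly over the triples in the event that begin with $\omega$. Conditional on Ann's whole strategy set, put probability one on $(\star,\text{out},\text{out})$, which belongs to none of the other events.

Neither of $E(h_1)$ and $E(h_2)$ contains the other. So the chain rule remains to be checked only for $E(f_j)\subseteq E(h_1)$ and $E(f_j)\subseteq E(h_2)$, where it says that $p$ and $q$ are linked. We obtain a standard belief system for which $s^*$ is rational. If $p$ and $q$ are strictly positive, each $\mu(\cdot\mid E(h))$ has support $E(h)$, as prudence requires.

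(c) Some strategy of Bob survives the first round of both procedures: build beliefs as in (b) from uniform $p=q$, and choose best actions at $h_1$ and $h_2$. Each conditioning event of Ann is Bob's whole strategy set. The uniform distribution on Bob's current survivors therefore gives her a standard belief system that meets the requirements of the next round. All her strategies are rational for it. By induction she keeps all her strategies, and the requirements on Bob's beliefs never change. \hfill$\Box$

\begin{lem}\label{algebra}
In the betting game of a positive system, the witnesses are exactly the pairs (\ref{pq}). In particular, all witnesses are strictly positive.
\end{lem}

\noindent\textbf{Proof.} If $x$ is a solution, the pair (\ref{pq}) is strictly positive and proportional on each block, hence linked. It satisfies (P1)--(Q2) by substitution.

Conversely, let $(p,q)$ be a witness. If $p$ vanished on $F_0$, it would vanish everywhere by (P2). So by (P1) it is strictly positive on $F_0$. Put $\kappa=p(0,0)$ and $x_v=p(0,v)/\kappa$. Then $x_0=1$, the linear inequalities hold, and (P2) gives $p(\star)=\kappa$ and $p(j,v)=\kappa x_v$.

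Since the pair is linked and $p(F_j)>0$, there are numbers $\lambda_j\geq0$ with $q(j,v)=\lambda_jx_v$. By (Q1), $q(\star)=\lambda_0$ and $\lambda_j=\lambda_0x_j$. As $q\neq0$, we have $\lambda_0>0$. Now (Q2) reads $\lambda_0x_jx_v=\lambda_0x_w$. Hence $x$ is a solution and (\ref{pq}) holds with $\lambda=\lambda_0$. \hfill$\Box$

\medskip
Let $z^*$ be the terminal node of $T$ after $\star$, in, pass, pass. By the two lemmas, $z^*$ survives either procedure, in the first round or in the limit, if and only if the positive system has a solution. Ann has $4|\Omega|$ strategies and Bob has $(|P|+1)(|Q|+1)$. So the game and its generalized normal form can be written down in time polynomial in the size of the system.

Integer coefficients can be reduced to $\{-1,0,1\}$ as follows. For each unknown $x_v$, add unknowns $x_{v,\ell}$ and $x'_{v,\ell}$, with $\ell$ up to the bit length of the coefficients, and impose
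\[
x_{v,0}=x_v,\qquad x'_{v,\ell}=x_{v,\ell},\qquad x_{v,\ell+1}=x_{v,\ell}+x'_{v,\ell}.
\]
Then $x_{v,\ell}=2^\ell x_v$, and we rewrite each coefficient in binary. This preserves positivity, solvability, and the product equations. All payoffs now lie in $\{-1,0,1\}$. It remains to show that positive systems with integer coefficients are hard to solve.

\medskip
\noindent\emph{Part (ii).} Abrahamsen, Adamaszek, and Miltzow (2022) prove that the following problem, ETR-INV, is $\exists\mathbb{R}$-complete: decide whether a list of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$. Replacing the constant $1$ by $x_0$ and writing the bounds as $x_0\leq2x_v\leq4x_0$ gives a positive system.

\medskip
\noindent\emph{Part (i).} With one product equation there are two blocks. Ann then has three information sets and Bob seven. We reduce from 3SAT, using the idea of Matsui (1996).

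Given a formula in $n$ variables, take unknowns $\xi_k\in[0,1]$ for $1\leq k\leq n$, and $\eta_{k\ell}\in[0,1]$ for $k<\ell$. Give the two literals of variable $k$ the values $\xi_k$ and $1-\xi_k$, and require the values in each clause to sum to at least $1$. Also require
\[
\eta_{k\ell}\geq\xi_k+\xi_\ell-1,\qquad t=\sum_k5^k\xi_k,\qquad
L:=\sum_k25^k\xi_k+2\sum_{k<\ell}5^{k+\ell}\eta_{k\ell}\leq t^2.
\]
A satisfying assignment meets these conditions with $\eta_{k\ell}=\xi_k\xi_\ell$.

Conversely, suppose they hold, and put $d_\ell=\min\{\xi_\ell,1-\xi_\ell\}$. Then $\xi_\ell-\xi_\ell^2\geq d_\ell/2$. The two lower bounds on $\eta_{k\ell}$ give
\[
\xi_k\xi_\ell-\eta_{k\ell}\leq\min\{\xi_k\xi_\ell,(1-\xi_k)(1-\xi_\ell)\}\leq d_\ell.
\]
Therefore
\begin{align*}
0\geq L-t^2&=\sum_\ell25^\ell(\xi_\ell-\xi_\ell^2)-2\sum_{k<\ell}5^{k+\ell}(\xi_k\xi_\ell-\eta_{k\ell})\\
&\geq\sum_\ell5^\ell d_\ell\Bigl(\frac{5^\ell}{2}-2\sum_{k=1}^{\ell-1}5^k\Bigr)=\frac52\sum_\ell5^\ell d_\ell.
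\end{align*}
So $\xi\in\{0,1\}^n$, and it is a satisfying assignment.

To obtain a positive system, use the unknowns $1+\xi_k$, $1+\eta_{k\ell}$, $\theta=1+t$, and $\zeta$, with the single product equation $\theta\theta=\zeta$. Replace $t^2$ by $\zeta-2\theta+1$. Add the redundant condition that all these unknowns lie in $[1,25^{n+1}]$, and multiply constant terms by $x_0$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{same}}

Take a positive system. Let $F$ be the union of its blocks, and put $P_1=P$ and $P_2=Q$. Consider the following game.
\begin{enumerate}
\item Ann picks $\omega\in F\cup\{\star_1,\star_2,o\}$.
\item Carl, who does not see $\omega$, accepts or declines wager $1$, and then accepts or declines wager $2$. The game continues in every case.
\item Bob, who sees none of this, opens a door $d\in\{1,2\}$. The game ends if $\omega\notin F\cup\{\star_d\}$.
\item Otherwise Bob takes a bet from $P_d$, with $\star_d$ in the role of $\star$, or passes. After passing he learns the block if $\omega\in F$, as before.
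\end{enumerate}
Ann receives zero, and so does Bob unless he takes a bet. Carl receives the sum of the wagers he accepts. Wager $d$ pays $-1$ if $\omega\in F$ and Bob opens door $d$ and passes. It pays $2$ otherwise.

The tree $T'$ lacks only the acceptance of wager $2$. The information sets at Ann's move and at Carl's first move lie in $T'$. All others lie in the tree of the node. Ann's and Carl's conditioning events are trivial. In both trees, Bob's are the trivial event and the events $\{\omega\in F\cup\{\star_d\}\}$ and $\{\omega\in F_j\}$. So information sets and their copies have the same events. The generalized normal form has polynomial size, and with two blocks the number of information sets is bounded.

Call a strategy of Bob \emph{split} if it opens door $1$ and passes in $T'$, and opens door $2$ and passes in $T$. Fix $\omega_0\in F$. Let $z^*$ be the outcome at which Ann picks $\omega_0$, Carl declines twice, and Bob opens door $2$ and passes. By the proof of Theorem~\ref{hard}, it suffices to show that $z^*$ is strongly $\Bstd$-rationalizable if and only if there is a witness.

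Suppose that $z^*$ is rationalizable. Carl's CPS is a single probability. Since he has an information set in $T$, in round two this probability is concentrated on first-round survivors. Declining wager $1$ requires probability at least $2/3$ that Bob opens door $1$ and passes in $T'$. Declining wager $2$ requires the same for door $2$ in $T$. Hence some split strategy survives round one. Take a CPS for which it is rational, and let $p$ and $q$ be the distributions of $\omega$ conditional on $F\cup\{\star_1\}$ and $F\cup\{\star_2\}$. They are linked by the chain rule. Since passing is rational, they form a witness.

Conversely, take a witness. Let Bob always be certain that Carl plays the strategy of declining everywhere. Let him be initially certain of $o$, and give him the beliefs $p$, $q$, and $\nu_j$ about $\omega$ at the other events. This is a CPS. A split strategy is rational for it, because all strategies pay zero in state $o$. Let Carl be certain of this strategy and of $\omega_0$, so that declining everywhere is rational. Let Ann be certain of these strategies of Bob and Carl. By induction, these two strategies and all of Ann's survive every round. \hfill$\Box$

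\subsection*{Proof of Theorem~\ref{order}}

\begin{lem}\label{minors}
The answer to a strict or weak dominance test depends only on the signs of the minors of its matrix.
\end{lem}

\noindent\textbf{Proof.} Let $M$ have $r$ rows, and put $A=[\,\mathrm{Id}_r\ \ M\,]$. The cone $\{\sigma:\sigma A\geq0\}$ is pointed, so it is generated by its extreme rays. Each extreme ray is orthogonal to $r-1$ linearly independent columns of $A$. For any submatrix $A'$ of $r-1$ columns, define $\sigma_{A'}$ by $\sigma_{A'}\cdot y=\det[\,A'\ \ y\,]$. The cone is thus generated by those vectors $\pm\sigma_{A'}$ that belong to it.

Each coordinate of $\sigma_{A'}A$ is zero or, up to a fixed sign, a minor of $M$, where the empty minor is $1$. The signs of the minors therefore determine which of these vectors belong to the cone, and on which columns of $M$ they are positive. The strict test succeeds if and only if every column of $M$ is positive for some generator. The weak test succeeds if and only if some column is. \hfill$\Box$

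\medskip
For real $\alpha$ and $\beta$, consider the positive system
\[
x_jx_j=x_{j+1}\ \ (1\leq j\leq n),\qquad x_0\leq x_v\leq2x_0\ \ (1\leq v\leq n+1),\qquad x_1\leq\alpha x_0,\qquad \beta x_0\leq x_{n+1}.
\]
Its betting game has $|\Omega|=3n+3$, $|P|=6n+6$, and $|Q|=4n+2$, which gives the stated numbers of strategies. The game form does not depend on $(\alpha,\beta)$, and the payoff vector $u(\alpha,\beta)$ is affine in them.

Let $\mathcal U$ be the space of all payoff vectors for this game form. For the last claim of the theorem, let it instead be the subspace in which Ann's payoffs are zero. By Lemma~\ref{game}(c), it suffices in both cases to treat the first round.

Let $G\subseteq\mathcal U$ be the set of payoff vectors that have a witness. It is closed, because the set of linked pairs is compact. By Lemma~\ref{algebra}, for $\alpha>1$ and $1<\beta<2$,
\begin{equation}\label{curve}
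u(\alpha,\beta)\in G\quad\Longleftrightarrow\quad\beta\leq\alpha^{2^n}.
\end{equation}
Take a criterion of order $d$ that is correct on a dense subset of $\mathcal U$. Let $g_1,\dots,g_r$ be the minors of its matrices that are not identically zero on $\mathcal U$, and let $g$ be their product. Each $g_\ell$ has degree at most $d$.

\medskip
\noindent\emph{Step 1: $g$ vanishes on the boundary of $G$.} Let $\mathcal N\subseteq\mathcal U$ be the nonempty open cone of payoff vectors at which every bet is negative in every state. Let $u\in G$ and $w\in\mathcal N$. A witness for $u$ satisfies all inequalities strictly at $u+w$. By slightly perturbing the distributions $\nu_j$ and the weights of the blocks and of $\star$, we obtain a strictly positive witness for $u+w$. By Lemma~\ref{game}, $s^*$ survives the first round of both procedures on $u+\mathcal N$, and of neither on the open complement of $G$.

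If $u$ is a boundary point of $G$, each of its neighborhoods meets both of these open sets. The criterion therefore takes both values in every neighborhood of $u$. By Lemma~\ref{minors}, it is constant near any point at which $g\neq0$. Hence $g(u)=0$.

\medskip
\noindent\emph{Step 2: restriction to a plane.} Since $g$ might vanish at all points $u(\alpha,\beta)$, we use nearby parallel planes. Choose $w_m\in\mathcal N$ with $w_m\to0$ and $g(u(0,0)+w_m)\neq0$. This is possible because $g$ vanishes on no open set. The polynomials
\[
(\alpha,\beta)\mapsto g_\ell(u(\alpha,\beta)+w_m)
\]
are nonzero and have degree at most $d$. Scale their coefficient vectors to unit length. Along a subsequence they converge to nonzero polynomials $\bar g_\ell$ of degree at most $d$. Let $\bar g$ be the product of these limits.

Fix $\alpha>1$ with $\beta:=\alpha^{2^n}<2$, and let $0<\delta<2-\beta$. By (\ref{curve}) and Step 1, $u(\alpha,\beta)+w_m\in G$. Since $G$ is closed, $u(\alpha,\beta+\delta)+w_m\notin G$ for large $m$. The segment between these points meets the boundary of $G$, where $g$ vanishes. Passing to the limit gives $\bar g(\alpha,\beta')=0$ for some $\beta'\in[\beta,\beta+\delta]$. Letting $\delta\to0$ gives $\bar g(\alpha,\alpha^{2^n})=0$.

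This holds on an interval of values of $\alpha$. So $\bar g_\ell(\alpha,\alpha^{2^n})$ is identically zero for some $\ell$. Then $\beta-\alpha^{2^n}$ divides the nonzero polynomial $\bar g_\ell(\alpha,\beta)$, and $d\geq2^n$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{upper}}

Fix a strategy $s_i$ and sets $D(h)\subseteq E(h)$. Ask whether $s_i$ is rational for a standard CPS with $\mu(D(h)\mid E(h))=1$ for all $h$. By (\ref{sb}), the answers to these finitely many questions determine all rounds.

Each question is an existential formula with $O(N^2)$ quantified variables, whose polynomials have degree at most two in these variables and $u$. An existential formula of degree two with $m$ quantified real variables is equivalent to a Boolean combination of polynomial inequalities of degree $2^{O(m)}$ in its free variables (Basu, Pollack, and Roy, 1996). It remains to express an inequality $g(u)\geq0$ of degree $d=2^{O(N^2)}$ as a test.

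Write $g=\sum_\gamma g_\gamma u^\gamma$, and introduce a variable $y_\gamma$ for each multi-index with $|\gamma|\leq d$. Take as columns the coefficient vectors of the linear forms
\[
y_0,\qquad\sum_\gamma g_\gamma y_\gamma,\qquad\pm(y_{\gamma+e_k}-u_ky_\gamma)\quad(|\gamma|<d),
\]
where $e_k$ ranges over the unit multi-indices. Append the negative of every row, so that mixtures of rows represent all real vectors $y$ up to positive scaling. All the forms are nonnegative exactly when $y_\gamma=y_0u^\gamma$ for all $\gamma$, $y_0\geq0$, and $y_0g(u)\geq0$. One of them is then positive exactly when $y_0>0$. So the weak test succeeds if and only if $g(u)\geq0$. Since $u$ has at most $N^2$ coordinates, there are at most $2(d+1)^{N^2}=2^{O(N^4)}$ rows. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{pool}}

A strategy is rational for the beliefs induced by $\mu$ if and only if, for every $h$, each of its gain vectors at $h$ has nonpositive expectation under $\mu(\cdot\mid E(h))$.

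\medskip
\noindent``Only if'': Let $s_i$ be rational for a complete CPS $\mu$ that satisfies (\ref{sb}). Given a nonempty $K\subseteq H_i$, put $\nu=\mu(\cdot\mid\bigcup_{h\in K}E(h))$. For $h\in K$, the restriction of $\nu$ to $E(h)$ is $\nu(E(h))\,\mu(\cdot\mid E(h))$. Thus $\nu(Y^k(K))=1$, and every gain vector at an information set in $K$ has nonpositive expectation under $\nu$. No nonnegative combination of them can be positive throughout $Y^k(K)$.

\medskip
\noindent``If'': Suppose that $s_i$ is not dominated by pooling. Then $Y^k(K)\neq\emptyset$ for every nonempty $K$, as otherwise $s_i$ would be dominated vacuously. By the minimax theorem, some probability on $Y^k(K)$ gives nonpositive expectation to all gain vectors at information sets in $K$.

Start with $K_1=H_i$. While $K_r$ is nonempty, choose such a probability $\nu_r$ for $K_r$, and put
\[
K_{r+1}=\{h\in K_r:\nu_r(E(h))=0\}.
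\]
This is a proper subset of $K_r$, so the process stops within $|H_i|$ steps. Append a full-support probability to the list. For nonempty $E\subseteq S_{-i}$, let $\mu(\cdot\mid E)$ be the conditional of the first probability in the list that gives $E$ positive mass. This defines a complete CPS.

Given $h$, let $r$ be the last index with $h\in K_r$. Then $\mu(\cdot\mid E(h))=\nu_r(\cdot\mid E(h))$. This belief is concentrated on $Y^k(K_r)\cap E(h)\subseteq D^k(h)$. Gain vectors at $h$ vanish outside $E(h)$, so they have nonpositive expectation under it. Hence $s_i\in R_i^k$.

\medskip
The construction is also an algorithm. Finding $\nu_r$ is a linear feasibility problem of polynomial size. If one of these problems is infeasible, $s_i$ is dominated by pooling. Otherwise $s_i\in R_i^k$. Finally, once a round deletes nothing, no later round does, so at most $\sum_i|S_i|$ rounds are needed. \hfill$\Box$

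\end{document}
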